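# Convergence and Endless Rotation of the Evolution Partial Differential Equation in Singular Optimal Control

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The modified Evolution Partial Differential Equation (EPDE) of the Variation Evolving Method (VEM) may be started from an infeasible guess. We ask whether its solutions have a limit, for analytic problems with fixed terminal time and free terminal state in which the strengthened Legendre condition fails. For single-input problems affine in the control, a Łojasiewicz inequality is proved on Sobolev-bounded sets, near any extremal whose generalized Legendre–Clebsch coefficient of intrinsic order has no zero. A solution with bounded state and Sobolev-bounded control therefore converges if one of its limit points is such an extremal. This condition cannot be dropped. For an explicit bilinear problem with polynomial data, all solutions obey these bounds, yet for an open dense set of guesses they rotate forever around a circle of optimal controls. Finally, with several inputs and polynomial costs, every nonempty compact connected subset of $\mathbb R^d$ is the limit set of $d$ terminal state components for an open set of guesses, although the limit controls violate the strengthened Legendre condition only at the terminal instant.**

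## I. INTRODUCTION

Few Optimal Control Problems (OCPs) can be solved in closed form, and moving a guess along the gradient of the performance index is one of the oldest ways to compute them [1]. The Variation Evolving Method (VEM) expresses this motion as an Evolution Partial Differential Equation (EPDE) in an auxiliary variation time. Zhang, Yong and Qian [2] modified the EPDE so that its definite conditions, that is, the initial guess, may violate the dynamics. Terminal constraints were added in Ref. [3]. Both papers ask whether the variables always approach an equilibrium or may circulate like the Van der Pol oscillator, and both answer with a Lyapunov functional. Such a functional excludes periodic solutions, but it does not produce a limit when the equilibria are not isolated.

In finite dimensions, analyticity closes this gap. Bounded gradient trajectories of analytic functions converge [4], while those of smooth functions may spiral [5]. The theorem extends to functionals with Fredholm Hessian [6][7], and Scagliotti [8] applied it to control-linear systems with a positive quadratic control penalty. In singular OCPs the Hessian is compact, and the underlying inequality fails even for quadratic functionals [9]. For that setting, Gassiat and Suciu [10] obtained convergence results for driftless systems from rough initial controls, which keep the evolution away from singular controls. On the negative side, Park and Pego [11] constructed special non-convergent solutions of a polynomial nonlocal gradient flow with a double-well potential.

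In this paper the question is studied at the singular extremals themselves. Theorem 1 shows that, for one input and Sobolev-bounded solutions, a nonvanishing generalized Legendre–Clebsch coefficient forces convergence, however degenerate the extremal is otherwise. Theorem 2 gives a polynomial problem, with no non-global local minimum, in which that coefficient vanishes in the limit and the evolution fails to converge for an open dense set of guesses. Theorem 3 shows that, with several inputs, a loss of the strengthened Legendre condition at one instant permits any compact connected limit set. We know of no earlier results of these three kinds.

The proofs borrow Goh's transformation [12], the Lyapunov–Schmidt reduction of Refs. [6][7], the modified energy used for decaying perturbations [13], and the spiral valley of Ref. [5]. That analytic OCPs can have non-subanalytic value functions is known from Ref. [14]. Throughout, the terminal time is fixed, as in the first example of Ref. [2]. Below, the evolution is first put in gradient form. Then the three theorems are proved, and two examples follow.

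## II. PRINCIPLE OF THE EVOLUTION

**Problem 1**: Minimize

$$J=\varphi(x(T))+\int_0^T L(x,u,t)\,\mathrm dt \quad\text{subject to}\quad \dot x=f(x,u,t),\quad x(0)=x_0. \tag{1}$$

The data are real analytic, $f$ is affine in $u$, and $L$ is at most quadratic in $u$.

Let $H=L+\lambda^{\mathrm T}f$, where $\dot\lambda=-H_x$ and $\lambda(T)=\varphi_x$. Differentiation shows that $\lambda$ is the vector $p_f$ in Eq. (30) of Ref. [2]. Hence the modified EPDE, Eq. (50) there, is equivalent to

$$u'=-KH_u,\qquad \dot x=f+e^{-K_f\tau}\tilde e_f(t),\qquad x(0)=x_0+e^{-K_{x_0}\tau}\tilde e_0 . \tag{2}$$

A prime denotes the derivative in the variation time $\tau$, and the gains $K,K_f,K_{x_0}$ are symmetric positive definite. A *guess* is a pair $(\tilde x,\tilde u)\in C^2\times C^1$. Its *defects* are $\tilde e_f=\dot{\tilde x}-f(\tilde x,\tilde u,t)$ and $\tilde e_0=\tilde x(0)-x_0$.

We write $J(u)$ for the cost of $u$ under (1), and $J_\tau(u)$ for its cost under the perturbed dynamics in (2). With the norm $\|u\|^2=\int u^{\mathrm T}K^{-1}u\,\mathrm dt$, the evolution is $u'=-\nabla J_\tau(u)$. For one input we rescale $\tau$ so that $K=1$. We fix $\gamma>0$ such that both exponentials in (2) are $O(e^{-\gamma\tau})$.

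An *extremal* is a zero of $\nabla J$. A solution is *precompact* if it exists for all $\tau\ge0$, its state is uniformly bounded, and its controls form a precompact subset of $L^2$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1**: For a precompact solution put $V=J(u)+e^{-\gamma\tau}$ and $S^2=\|\nabla J(u)\|^2+\gamma e^{-\gamma\tau}$. Then, as $\tau\to\infty$,

$$u'=-\nabla J(u)+O(e^{-\gamma\tau}),\qquad V'=-(1+o(1))S^2,\qquad \|u'\|\le(1+o(1))S. \tag{3}$$

The limit set $\Omega$ of $u$ is nonempty, compact and connected. It consists of extremals of cost $V_\infty=\lim V$.

If $S\ge c(V-V_\infty)^\alpha$ with $\frac12<\alpha<1$ on a late interval $[\tau_1,\tau_2)$, then

$$\int_{\tau_1}^{\tau_2}S\,\mathrm d\tau\le C\,(V(\tau_1)-V_\infty)^{1-\alpha}. \tag{4}$$

If moreover $\tau_2=\infty$, then $\int_\tau^\infty S=O(\tau^{-(1-\alpha)/(2\alpha-1)})$.

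Proof: By the Arzelà–Ascoli theorem, every point of $\Omega$ has a trajectory of (1) on $[0,T]$. Thus $J_\tau-J=O(e^{-\gamma\tau})$ in $C^2$ near $\Omega$. This error is $o(S)$, which gives (3). Hence $\int^\infty S^2<\infty$, and uniform continuity gives $\nabla J(u)\to0$. The properties of $\Omega$ follow. For the last statements, integrate $S\le -C(V-V_\infty)^{-\alpha}V'$ and $V'\le-c(V-V_\infty)^{2\alpha}$. ■

## III. LIMIT BEHAVIOR OF THE MODIFIED EPDE

### *A. Former results*

Suppose that $L_{uu}$ is invertible on all of $[0,T]$ along some $\hat u\in\Omega$. The Hessian of $J$ at $\hat u$ is then an invertible multiplication operator plus a compact operator. For an analytic functional on a Hilbert space with Fredholm Hessian, the Łojasiewicz–Simon inequality [6][7][9] gives $\delta>0$ with

$$|J(u)-J(\hat u)|\le\|\nabla J(u)\|^{1+\delta} \tag{5}$$

near $\hat u$. A precompact solution then converges, by the argument recalled in Theorem 1. This case is essentially known; compare Ref. [8].

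When $L$ is affine in $u$, inequality (5) can fail on every ball. For $\dot x=u$, $x_0=0$, $L=x^2$, $\varphi=0$ and $u=\epsilon\cos kt$, both $J$ and $\|\nabla J\|$ are of order $k^{-2}$.

### *B. Convergence at singular extremals*

Let $u$ be scalar and let $L$ be affine in $u$. After appending $t$ and the running cost to the state, $J(u)$ is a terminal cost for an autonomous system $\dot x=f_0+uf_1$. Put $g_0=f_1$ and $g_{l+1}=[f_0,g_l]$.

**Assumption 1** (on an extremal $\hat u$): For some $q\ge1$, $[g_0,g_l]\equiv0$ for $0\le l\le2q-2$, and $\lambda^{\mathrm T}[g_0,g_{2q-1}]$ has no zero on $[0,T]$ along $\hat u$.

The first half is void for $q=1$. The number $q$ is the intrinsic order of the problem [15]. The second half is the strengthened generalized Legendre–Clebsch condition, with either sign allowed. For every control, the function $\Phi=\nabla J(u)=\lambda^{\mathrm T}g_0$ satisfies

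$$\Phi^{(2q)}=\lambda^{\mathrm T}g_{2q}+u\,\lambda^{\mathrm T}[g_0,g_{2q-1}]. \tag{6}$$

A finite-dimensional inequality with multipliers is needed first.

**Lemma 2**: Let $F,j_1,\dots,j_l$ be analytic near $0\in\mathbb R^k$, with $F(0)=0$. Fix $C_0>0$ and $\beta>1$. There is $\delta>0$ such that $|F(p)|\le s^{1+\delta}$ whenever $p$ and $s>0$ are small and some $\nu\in\mathbb R^l$ satisfies

$$|\nu|\le C_0s^{1/2},\qquad \Big|\nabla F(p)-\sum_i\nu_i\nabla j_i(p)\Big|\le C_0s,\qquad \max_i|\nu_ij_i(p)|\le C_0s^\beta. \tag{7}$$

Proof: We may decrease $\beta$ to a rational number. Restrict $p$ to a closed ball in which $F$ vanishes at all its critical points [4]. The pairs $(p,\nu)$ satisfying (7) form a subanalytic family of compact sets, increasing with $s$. If these sets are empty for small $s$, there is nothing to prove.

Otherwise, definable choice [16] gives a subanalytic curve $(p(s),\nu(s))$ that maximizes $|F|$ on them. For small $s$, both $p(s)$ and $j_i(p(s))$ are convergent Puiseux series [16]. Hence $|\mathrm dp/\mathrm ds|\le Cs^{a-1}$ for some $a>0$, and $|\mathrm dj_i/\mathrm ds|\le C|j_i|/s$. By (7),

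$$|\mathrm dF/\mathrm ds|\le C(s^a+s^{\beta-1}).$$

The point $p(0^+)$ is critical, so $F$ vanishes there. Integration proves the claim for any $\delta<\min(a,\beta-1)$. ■

**Lemma 3**: Let the extremal $\hat u$ satisfy Assumption 1, and let $\mathcal B$ be a bounded subset of the Sobolev space $H^\sigma$, $\sigma>0$. Then (5) holds, with some $\delta>0$, for all $u\in\mathcal B$ that are close enough to $\hat u$ in $L^2$.

Proof: We may assume $\sigma\le1$.

*Step 1: Goh's transformation.* By (6), $\hat u$ is an analytic function of its state and costate, and hence of $t$. Put $\hat f=f_0+\hat u(t)g_0$. Define $w$ by $w^{(q)}=u-\hat u$ with zero initial data.

The Jacobi identity gives $[g_i,g_j]=0$ for $i+j\le2q-2$, and $[g_{q-1},g_q]=\pm[g_0,g_{2q-1}]$. For $l\le q-1$, the substitution $x=\exp(ag_l)\xi$ turns $\dot x=\hat f+\dot a\,g_l$ into

$$\dot\xi=\hat f-a\,g_{l+1}-\tfrac12a^2[g_l,g_{l+1}]+O(a^3).$$

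Only the first two terms are present if $l\le q-2$. After $q$ substitutions we obtain $J(u)=\mathcal J(W)$, where $W=(w,h)$, $h_l=w^{(l)}(T)$ for $0\le l<q$, and

$$\mathcal J(w,h)=\hat\varphi(\xi(T),h),\qquad \dot\xi=\hat F(\xi,w,t),\qquad \xi(0)=x_0.$$

The functions $\hat\varphi,\hat F$ are analytic, and $\lambda^{\mathrm T}\hat F_{ww}$ has no zero along $\hat u$.

Now regard $w$ and $h$ as independent. Let $X=H^q\times\mathbb R^q$ and $X_0=L^2\times\mathbb R^q$, the latter with norm $\|\cdot\|_0$. The $X_0$-gradient $\mathcal M$ of $\mathcal J$ is analytic from a neighborhood of $0$ in $X$ to $X$, because $H^q$ is a Banach algebra. Its derivative extends to a bounded self-adjoint operator on $X_0$, which is Lipschitz in $W\in X$. On both spaces, $D\mathcal M(0)$ is multiplication of $w$ by $\lambda^{\mathrm T}\hat F_{ww}$ plus a compact operator. Its kernel $N$ is thus finite-dimensional and consists of smooth elements, and $D\mathcal M(0)$ is invertible on $N^\perp$ in both spaces.

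*Step 2: Reduction.* The implicit function theorem gives an analytic map $\Psi$ from a neighborhood of $0$ in $N$ to $X$, with $\Psi(p)-p\perp N$ and $\mathcal M(\Psi(p))\in N$. Put $F=\mathcal J\circ\Psi-J(\hat u)$.

Let $W$ come from a control close to $\hat u$, so that $W$ is small in $X$. Let $p$ be its orthogonal projection on $N$, and put $Z=W-\Psi(p)\in N^\perp$. The $N^\perp$-component of $\mathcal M(W)$ is $(D\mathcal M(0)+o(1))Z$, so $\|Z\|_0\le C\|\mathcal M(W)\|_0$. Both $\mathcal M(\Psi(p))$ and its $p$-derivatives are orthogonal to $Z$. Taylor's formula therefore gives

$$J(u)-J(\hat u)=F(p)+O(\|Z\|_0^2),\qquad \partial_iF(p)=\langle\mathcal M(W),\partial_i\Psi(p)\rangle+O(\|Z\|_0^2). \tag{8}$$

Integration by parts in $\int\Phi\,\delta w^{(q)}\mathrm dt$ shows that the components of $\mathcal M(W)$ are $(-1)^q\Phi^{(q)}$ and $(-1)^{q-1-l}\Phi^{(q-1-l)}(T)$. Integrating back, we get for every $(\omega,\eta)\in X$

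$$\langle\mathcal M(W),(\omega,\eta)\rangle=\int_0^T\Phi\,\omega^{(q)}\mathrm dt+\sum_{l<q}\big(\nu_l^0j_l^0+\nu_l^1j_l^1\big)(\omega,\eta). \tag{9}$$

Here $j_l^0=\omega^{(l)}(0)$ and $j_l^1=\eta_l-\omega^{(l)}(T)$. The numbers $\nu_l^0,\nu_l^1$ are the values of $(-1)^{q-1-l}\Phi^{(q-1-l)}$ at $0$ and $T$. The functionals $j_l^i$ vanish on $W$, so $j_l^i(\Psi(p))=-j_l^i(Z)$.

*Step 3: Interpolation.* By (6), $\Phi$ is bounded in $H^{2q+\sigma}$. Take any small $s>\|\Phi\|$, and put $\varpi=s^{1/(2q+\sigma)}$. The Gagliardo–Nirenberg inequalities give

$$\|Z\|_0\le C\|\Phi\|_{H^q}\le Cs\varpi^{-q}=C\varpi^{q+\sigma},\qquad |\nu_l^i|\le Cs\,\varpi^{-(q-l-1/2)}.$$

Since $Z$ is bounded in $X$, they also give

$$|j_l^i(Z)|\le C\|Z\|_0^{1-(l+1/2)/q}\le C\varpi^{\,q-l-1/2+\sigma/(2q)}.$$

Consequently $\|Z\|_0^2\le Cs\varpi^\sigma$, $|\nu|\le Cs^{1/2}$ and $|\nu_l^ij_l^i(Z)|\le Cs\varpi^{\sigma/(2q)}$. By (8) and (9), conditions (7) hold for $F$ and the functions $j_l^i\circ\Psi$, with some $\beta>1$. Lemma 2 and (8) give $|J(u)-J(\hat u)|\le Cs^{1+\delta}$ for some $\delta>0$. Let $s\downarrow\|\Phi\|$, and decrease $\delta$ to absorb $C$. ■

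**Theorem 1**: In Problem 1, let $u$ be scalar and let $L$ be affine in $u$. Consider a solution of (2) on $\tau\ge0$, from any guess, whose state is bounded and whose control is bounded in $H^\sigma$ for some $\sigma>0$. If one of its limit points $\hat u$ satisfies Assumption 1, then the curve $u(\cdot,\tau)$ has finite length in $L^2$, and $\|u(\cdot,\tau)-\hat u\|=O(\tau^{-a})$ for some $a>0$.

Proof: The solution is precompact, and $V_\infty=J(\hat u)$. By Lemma 3, with $\delta<1$, we have $V-V_\infty\le CS^{1+\delta}$ while $u$ lies in a certain ball around $\hat u$. Choose a late time at which $u$ is very close to $\hat u$. By (4), the path travelled from then on inside the ball is too short to reach its boundary. So $u$ stays in the ball, and Lemma 1 gives the length and the rate. ■

### *C. Construction of a polynomial problem*

Let $T=\pi$. Expand a scalar control as $u=\sum u_ke_k$, where $e_0=\pi^{-1/2}$ and $e_k=(2/\pi)^{1/2}\cos kt$. Put

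$$\rho=u_0,\qquad y=u_1+\mathrm iu_2,\qquad \varepsilon=\rho^{24},\qquad X_k=k^{-2},\qquad p(X)=X^4(1-X)(1-4X).$$

Sums run over $k\ge3$ unless stated otherwise. For these $k$ define

$$a_k=X_k(X_k^2+\varepsilon^2)^2,\qquad v_k=\frac{\varepsilon^3X_k}{X_k^2+\varepsilon^2},\qquad \ell_k=(-1)^k\varepsilon\,p(X_k)(X_k-\mathrm i\varepsilon),\qquad R_k=u_k-v_k.$$

With $s=\pi/\sqrt{2\varepsilon}$ and $z=(1-\mathrm i)s$, let

$$\zeta^*=\tfrac12\varepsilon^8(1+\mathrm i\varepsilon)(1+4\mathrm i\varepsilon)\frac z{\sinh z},\qquad \zeta=\zeta^*+\sum\ell_kR_k,\qquad G=\tfrac12\sum a_kR_k^2. \tag{10}$$

At $\varepsilon=0$ we set $\zeta^*=0$.

**Problem 2**: Minimize

$$J=G+U(y,\zeta)+\tfrac14(|y|^2-1)^2,\qquad U=\tfrac12(\operatorname{Im}\bar y\zeta)^2+\tfrac1{200}|\zeta|^2. \tag{11}$$

The term $G$ pulls $\zeta$ towards $\zeta^*$, which spirals into $0$ as $\rho\to0$. The term $U$ drives $\rho$ to $0$ and locks the phase of $y$ to that of $\zeta$.

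The definitions directly give

$$|v_k|\le\varepsilon X_k,\qquad |\varepsilon\partial_\varepsilon v_k|\le3\varepsilon X_k,\qquad a_k\ge k^{-10},\qquad 0\le\varepsilon\partial_\varepsilon a_k\le4a_k,$$

$$|\ell_k|\le a_kX_k,\qquad |\varepsilon\partial_\varepsilon\ell_k|\le2|\ell_k|,\qquad \Gamma:=\sum|\ell_k|^2/a_k\le10^{-4}\min(1,\varepsilon^2). \tag{12}$$

By the Cauchy–Schwarz inequality,

$$|\zeta-\zeta^*|\le\Delta:=\sum|\ell_kR_k|\le\sqrt{2\Gamma G}. \tag{13}$$

Since $|z(\coth z-1)|\le2|z|/(e^{2s}-1)\le\sqrt2$, the logarithmic derivative $\Lambda=\varepsilon\partial_\varepsilon\zeta^*/\zeta^*$ satisfies

$$|\Lambda-\tfrac{15}2-\tfrac z2|\le3,\qquad \operatorname{Re}\Lambda\ge4,\qquad |\Lambda|\le2\operatorname{Re}\Lambda. \tag{14}$$

Let $\psi=\nabla_\zeta U=(\operatorname{Im}\bar y\zeta)\,\mathrm iy+\zeta/100$. The direction $Y=\frac\rho{24}e_0+\sum\varepsilon\partial_\varepsilon v_k\,e_k$ changes $\varepsilon$ at rate $\varepsilon$ and leaves $y$ and all $R_k$ fixed. Therefore

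$$\langle\nabla J,Y\rangle=\tfrac12\sum\varepsilon\partial_\varepsilon a_k\,R_k^2+\operatorname{Re}\Big[\bar\psi\Big(\Lambda\zeta^*+\sum\varepsilon\partial_\varepsilon\ell_k\,R_k\Big)\Big]. \tag{15}$$

**Lemma 4**: Problem 2 is an instance of Problem 1 with $L=0$, $x_0=0$, a polynomial $\varphi$, and dynamics

$$\dot\xi=A\xi+Bu,\qquad \dot\mu=u\,\mathsf C(t)\xi, \tag{16}$$

where $A,B$ are constant and $\mathsf C(t)$ is polynomial. Its extremals are the saddle $u=0$, of cost $\frac14$, and the circle of global minimizers

$$\mathcal O=\{u_1e_1+u_2e_2:\ u_1^2+u_2^2=1\},$$

of cost $0$.

Proof: Since $p(X_1)=p(X_2)=0$,

$$\sum\ell_kv_k=\varepsilon^4\sum_{k\ge1}(-1)^kX_k\frac{p(X_k)-p(-\mathrm i\varepsilon)}{X_k+\mathrm i\varepsilon}+\varepsilon^4p(-\mathrm i\varepsilon)\sum_{k\ge1}\frac{(-1)^k}{1+\mathrm i\varepsilon k^2}.$$

The first sum is a polynomial in $\varepsilon$. The second equals $\frac12(z/\sinh z-1)$, by the partial fraction expansion of $1/\sinh z$. Hence $\sum\ell_kv_k-\zeta^*$ is a polynomial $P(\varepsilon)$.

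Write $Q_j=\sum X_k^ju_k^2$ and $N_j^\pm=\sum(\pm1)^kX_k^ju_k$. Then

$$G=\tfrac12(Q_5+2\varepsilon^2Q_3+\varepsilon^4Q_1)-\varepsilon^3N_4^+-\varepsilon^5N_2^++c\,\varepsilon^6,\qquad \zeta=\varepsilon N_a+\varepsilon^2N_b-P(\varepsilon), \tag{17}$$

where $N_a,N_b$ are fixed linear combinations of the $N_j^-$.

Let $\xi$ be the state of a long enough chain of integrators together with oscillators of frequencies $1$ and $2$. Then $u_0,u_1,u_2$ are linear in $\xi(\pi)$. So are the $N_j^\pm$, because $\sum_{k\ge1}(\pm1)^kk^{-2j}\cos kt$ is a polynomial on $[0,\pi]$. Likewise, the symmetric kernel $\sum_{k\ge1}X_k^je_k(t)e_k(t_1)$ is a polynomial on $0\le t_1\le t\le\pi$. Thus $\sum_{k\ge1}X_k^ju_k^2$ is the terminal value of a state $\mu_j$ as in (16). Subtracting the terms $k=1,2$ gives $Q_j$. This proves the first statement.

Now consider an extremal. Radial stationarity in $y$ gives $|y|\le1$, and angular stationarity gives $\operatorname{Im}(\bar y\zeta)\operatorname{Re}(\bar y\zeta)=0$. So $\psi=\nu\zeta$ with $0<\nu\le2$. Stationarity in $u_k$ gives $a_kR_k=-\operatorname{Re}(\bar\psi\ell_k)$, whence $\Delta\le2\Gamma|\zeta|$.

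If $\rho\neq0$, then $\zeta^*\ne0$, and so $\zeta\neq0$. By (12), (14) and (15),

$$\langle\nabla J,Y\rangle\ge\nu|\zeta|\big(|\zeta|\operatorname{Re}\Lambda-(|\Lambda|+2)\Delta\big)>0,$$

a contradiction. If $\rho=0$, then $\partial_\rho J=0$ and $J=\frac12Q_5+\frac14(|y|^2-1)^2$. The critical points of this function are the ones listed. ■

### *D. Validation of the rotation*

**Lemma 5**: For Problem 2, every solution of (2) exists for all $\tau\ge0$, has a bounded state, and satisfies $|u_k|\le C/(1+k)$. The constant is uniform on bounded sets of guesses.

Proof: By (16), the defects add to $\xi$ a function that is independent of $u$. They add to $\mu(\pi)$ an affine functional of $u$. The coefficients of these additions, and their $\tau$-derivatives, are $O(e^{-\gamma\tau})$ in $C^1[0,\pi]$.

Let $w=u+d(\tau)$, where $d\in\operatorname{span}(e_0,e_1,e_2)$ contains the resulting offsets in the values of $u_0,u_1,u_2$ read from $\xi(\pi)$. In this proof, $\varepsilon,y,G,\zeta$ are evaluated at $w$. By (17), the perturbed cost is $\hat J+\Pi$. Here $\hat J\ge0$ is (11) with $\zeta$ replaced by $\hat\zeta=\zeta+c_6\varepsilon+c_7\varepsilon^2$, and

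$$\Pi=\sum_{l=0}^5\varepsilon^l\big(\langle h_l,w\rangle+c_l\big).$$

The quantities $d$, $c_l$ and $h_l\in C^1$ depend only on $\tau$ and the guess. They and their $\tau$-derivatives are $O(e^{-\gamma\tau})$. The evolution is $w'=-\nabla(\hat J+\Pi)+d'$.

Since $|\zeta^*|\sim2\varepsilon^{10}$ as $\varepsilon\to\infty$, (13) gives

$$\varepsilon^{20}+|y|^4+|\hat\zeta|^2\le C(1+\hat J).$$

Put $I=1+\hat J+\int_0^\tau\|w'\|^2$, so that $\|w\|\le C+\sqrt{\tau I}$. For the explicit dependence on $\tau$ we obtain

$$|\Pi|+|\partial_\tau\Pi|\le Ce^{-\gamma\tau/2}I^{3/4},\qquad |\partial_\tau\hat J|\le Ce^{-\gamma\tau}I.$$

Along the solution,

$$(\hat J+\Pi)'\le-\tfrac12\|w'\|^2+\tfrac12\|d'\|^2+\partial_\tau(\hat J+\Pi).$$

Integration yields $I\le C+CI^{3/4}+C\int_0^\tau e^{-\gamma\tau_1/2}I\,\mathrm d\tau_1$. By Gronwall's inequality, $I$ is bounded. So the solution is global, and $\varepsilon,y,\hat\zeta$ are bounded.

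For $k\ge3$, (12) now gives

$$u_k'=-a_k(u_k-b_k(\tau))+O(e^{-\gamma\tau}/k),\qquad |b_k|\le Ck^{-2}.$$

Since $a_k>0$ and $\tilde u\in C^1$, it follows that $|u_k|\le C/k$. The state is then bounded by (16). ■

In particular, all solutions are bounded in $H^{1/4}$ and precompact. We call a guess *good* if

$$V<\tfrac14\quad\text{and}\quad|\rho|>e^{-\gamma\tau/2} \tag{18}$$

for all large $\tau$.

**Lemma 6**: For a good guess, $\Omega=\mathcal O$ and $\arg y\to+\infty$.

Proof: By Lemmas 1 and 4, $\Omega\subset\mathcal O$. Thus $V\to0$, $\rho\to0$ and $|y|\to1$. All statements below concern large $\tau$.

*Step 1: $\rho$ decays slowly.* As $J$ depends on $\rho$ only through $\rho^{24}$, (3) gives

$$|\rho'|\le C|\rho|^{23}+Ce^{-\gamma\tau}. \tag{19}$$

With (18), this implies $(\rho^{-22})'\le C+Ce^{-\gamma\tau/2}\rho^{-22}$. Hence

$$|\rho|\ge c\,\tau^{-1/22}. \tag{20}$$

*Step 2: A gradient inequality away from the valley.* Put $E=\frac12|\zeta^*|^2$ and $\tilde G=G+e^{-\gamma\tau}$. Let $\theta=\arg\zeta^*-\arg y$, with continuous branches. The last term in (11) may be larger than $E$, so we also put $\hat G=\tilde G+\frac14(|y|^2-1)^2$. Since $\Gamma\to0$, (13) gives

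$$V=(1+o(1))\big[\hat G+E\,(0.01+\sin^2\theta)\big]. \tag{21}$$

We claim that

$$\hat G\ge V/20\quad\Longrightarrow\quad S\ge cV^{21/22}. \tag{22}$$

One of the three terms of $\hat G$ is at least $V/60$. If it is $e^{-\gamma\tau}$, the claim is immediate. If it is $\frac14(|y|^2-1)^2$, the derivative of $J$ in the radial direction of $y$ is $|y|^2(|y|^2-1)+O(V)$, so $S\ge c\sqrt V$.

If it is $G$, test the gradient with $R=\sum R_ke_k$. Since $|\psi|\le C\sqrt V$, we have

$$\langle\nabla J,R\rangle\ge2G-|\psi|\sqrt{2\Gamma G}\ge G.$$

By (12) and Lemma 5, $\|R\|^2\le2n^{10}G+C/n$ for every $n\ge1$. Thus $\|R\|\le CG^{1/22}$, and (22) follows.

*Step 3: Two barriers.* Put $\chi=V/E$ and $\omega=24s/|\rho|$. By (14), $|\partial_\rho\log E|=(1+o(1))\omega$. So (3) shows that

$$S\ge\tfrac32\omega V\quad\Longrightarrow\quad\chi'<0. \tag{23}$$

Note that $\omega$ is a constant times $|\rho|^{-13}$, while $E$ is smaller than every power of $|\rho|$. Hence $\chi'<0$ whenever $\chi\le2$ and $\hat G\ge V/20$.

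When $\chi\ge2$, (21) gives $\hat G\ge V/20$. If this held for all large $\tau$, then (22) and Lemma 1 would give $|\rho|=O(\tau^{-1/20})$, contrary to (20). Also $\chi'<0$ at $\chi=2$. Therefore $\chi\le2$ eventually.

Next we show that $\chi'<0$ at $\chi=0.1$. Only the case $\hat G<V/20$ remains. There (21) gives $0.08\le\sin^2\theta\le0.1$, so $|\sin\theta\cos\theta|\ge0.27$. Since $\Delta=o(\sqrt E)$ and $\Lambda=\frac12(1-\mathrm i)s+O(1)$, formula (15) becomes

$$\langle\nabla J,Y\rangle=sE\,\big[0.01+\sin^2\theta-\sin\theta\cos\theta+o(1)\big].$$

Moreover $\|Y\|=(1+o(1))|\rho|/24$. Hence $S\ge(0.16-o(1))\,\omega E\ge\frac32\omega V$, and (23) applies.

*Step 4: The phase is locked.* By Step 3, either $\chi<0.1$ eventually, or $0.1\le\chi\le2$ eventually. In the first case $\sin^2\theta<0.1$ by (21), so $\theta$ is bounded.

In the second case, consider a time interval on which $|\sin\theta|\le0.1$. On it, (21) and (22) give $S\ge cV^{21/22}$. Also $|\theta'|\le C\omega S\le CV^{-1/44}S$, because $V\le2E$. The variation of $\theta$ over the interval is thus at most

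$$C\int V^{-43/44}|V'|\,\mathrm d\tau\le CV^{1/44}\to0.$$

So $\theta$ cannot cross a full interval $\{|\sin\theta|\le0.1\}$, and again it is bounded.

Finally, $\arg\zeta^*=s+O(1)\to+\infty$ by (10). Hence $\arg y\to+\infty$, and every point of $\mathcal O$ is a limit point. ■

**Theorem 2**: Consider Problem 2 with any gains. Every solution of the modified EPDE is global, has a bounded state, and has a control bounded in $H^{1/4}$. There is an open dense set of guesses for which the cost tends to its minimum, the limit set is the whole circle $\mathcal O$, and $\arg y\to+\infty$. This set contains every feasible guess with $\rho\ne0$ and $y\neq0$.

Proof: By Lemmas 5 and 6, it suffices to prove these properties for the set of good guesses. On bounded sets of guesses and controls, $J_\tau-J=O(e^{-\gamma\tau})$ uniformly in $C^2$.

*Openness.* By (3) and (19), there is a time $\tau_0$, uniform on bounded sets of guesses, after which each inequality in (18) persists once it holds. A guess is therefore good exactly when (18) holds at one time $\tau\ge\tau_0$. This is an open condition.

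*Feasible guesses.* Here $|\rho'|\le C|\rho|^{23}$, so (20) holds if $\rho\ne0$ initially. Also $(|y|^2)'\ge2|y|^2(1-|y|^2-|\zeta|^2)$. So if $y\neq0$ initially, $u$ cannot tend to $0$. It then approaches $\mathcal O$, and the guess is good.

*Density.* Suppose that a bounded open set contains no good guess. Each of its solutions tends to $0$ or approaches $\mathcal O$. Fix a small radius. By Baire's theorem, there are a smaller open set and a time $\tau_1$, which we may take large, such that one of two cases occurs. Either all its solutions stay within that radius of $0$ for $\tau\ge\tau_1$, or all stay within that radius of $\mathcal O$.

Hold the defects fixed. The evolution is a smooth differential equation in $C^1[0,\pi]$, so $\tilde u\mapsto u(\cdot,\tau_1)$ is an open map. We may thus displace $u(\cdot,\tau_1)$ by a small multiple of $e_1$ or $e_0$ without leaving the set.

In the first case, displace it along $e_1$, and let $Z$ be the difference of the two solutions. The Hessian $\nabla^2J(0)$ is $-1$ on the $y$-plane and nonnegative on its complement. We have $Z'=-(\nabla^2J(0)+\mathcal E)Z$ with $\|\mathcal E\|\le\frac14$. So $n=|Z_y|^2-\|Z_\perp\|^2$ starts positive and satisfies $n'\ge n$. This contradicts boundedness.

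In the second case, $|\rho|\le e^{-\gamma\tau/2}$ for $\tau\ge\tau_1$, since no guess is good. Displace $u(\cdot,\tau_1)$ by $ae_0$, $0\le a\le a_0$, and put $Z=\partial u/\partial a$. Since $\mathcal O$ consists of minimizers, $\nabla^2J_\tau\ge-\gamma/2$ along these solutions. Hence $\|Z\|\le e^{\gamma(\tau-\tau_1)/2}$. The $e_0$-component obeys

$$|Z_0'|\le C(\rho^{22}+e^{-\gamma\tau})\|Z\|\le Ce^{-\gamma\tau/2}.$$

For large $\tau_1$ this keeps $Z_0\ge\frac12$. The values of $\rho$ for $a=0$ and $a=a_0$ then stay at least $a_0/2$ apart, although both tend to $0$. ■

If the control is restricted to the first $n\ge3$ cosines, $J$ becomes a coercive polynomial, and all its gradient trajectories converge [4]. The endless rotation is thus absent from each of these discretizations.

### *E. Arbitrary limit sets*

Now the dynamics is $\dot x=u$ and the cost is quadratic in the control. By Section III.A, a precompact solution converges if $L_{uu}$ is positive definite on $[0,T]$ along one limit point. The next theorem shows that no instant can be left out.

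**Theorem 3**: Let $P$ be a polynomial vector field on $\mathbb R^N$, and let $d\le N$. There are polynomials $L,\varphi$, with $L$ convex and quadratic in $u$, for the system $\dot x=u$, $x=(r,z,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^d$, $T=1$, with the following property.

Let $\Xi$ be a solution of $\dot\Xi=P(\Xi)$ on $[0,\infty)$ whose first $d$ components $\Xi^\flat$ are bounded, and take $x_0=(1,\Xi(0),0)$. For any gains there is a nonempty open set of guesses whose solutions are precompact and satisfy

$$|y(1,\tau)-\Xi^\flat(\vartheta(\tau))|\to0$$

for a continuous function $\vartheta\to\infty$. Every limit point is a global minimizer along which $L_{uu}$ is positive definite for $0\le t<1$.

Proof: Let $D\ge\max(1,\deg P)$. The field $F=P/(1+|\xi|^2)^D$ is bounded, has a bounded derivative, and has the same orbits as $P$. Define the polynomial

$$\mathcal R_2=(r^4+|z|^2)^D(ru_z-2u_rz)-r^{4D+2}P(z/r^2).$$

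With an integer $M$ to be chosen, put

$$L=u_r^2+|u_y|^2+|\mathcal R_2|^2,\qquad \varphi=-(1-r)^2-|y|^2+|r^2y-z^\flat|^2+r^{2M}.$$

The matrix $L_{uu}$ is positive definite wherever $r\ne0$.

For the feasible trajectory of a control, let

$$\delta=r(1),\qquad \mathcal R_1=u_r+1-\delta,\qquad \mathcal R_3=\delta^2y(1)-z^\flat(1),\qquad \mathcal R_4=u_y-y(1).$$

The functions $\mathcal R_1,\mathcal R_4$ have mean zero, and

$$J=\|\mathcal R\|^2+\delta^{2M}, \tag{24}$$

where $\|\mathcal R\|$ is the unweighted $L^2$ and Euclidean norm of the four residuals.

*Step 1: Coordinates.* On the region $0<\delta<\frac12$, $\|\mathcal R\|<\delta^{4D+4}$, the pair $(\delta,\mathcal R)$ determines the control. First,

$$r=1-(1-\delta)t+\int_0^t\mathcal R_1,$$

so $r\ge\delta/2$ and $\int_0^1\mathrm dt/r\le4\log(1/\delta)$. Next, $\xi=z/r^2$ solves

$$\dot\xi=F(\xi)/r+r^{-4D-3}(1+|\xi|^2)^{-D}\mathcal R_2,\qquad \xi(0)=\Xi(0).$$

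Finally, $\mathcal R_3$ and $\mathcal R_4$ determine $u_y$.

The Lipschitz constant of the equation for $\xi$ has time integral at most $4\|F_\xi\|_\infty\log(1/\delta)+C$, and $|\xi|\le C/\delta$. By Gronwall's inequality, the map $\Theta:(\delta,\mathcal R)\mapsto u$ has derivative at most $C\delta^{-m}$, where $m$ depends only on $P$ and $D$. Choose an integer $M\ge m+4D+5$. The chain rule applied to (24) gives

$$\|\nabla J\|\ge c\,\delta^m\big(\|\mathcal R\|+\delta^{2M-1}\big). \tag{25}$$

For $\mathcal R=0$, the function $\xi$ follows the flow of $F$ for the time $\log(1/r)/(1-\delta)$. So $y(1)=\Xi^\flat(\vartheta)$, where $\vartheta\to\infty$ continuously as $\delta\to0$. Moreover $u_z=2r\dot r\xi+rF(\xi)$ is uniformly bounded and converges pointwise as $\delta\to0$. Hence the curve $\Theta(\delta,0)$ is precompact in $L^2$.

*Step 2: An invariant tube.* For small $\delta_0$ put $\eta=\frac12(\delta_0/2)^{2M}$, and in this proof let

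$$V=J+\eta e^{-\gamma\tau},\qquad S^2=\|\nabla J\|^2+\gamma\eta e^{-\gamma\tau}.$$

Consider the tube $\delta>0$, $V<2\delta^{2M}$, $V<\delta_0^{2M}$. In it $\|\mathcal R\|<\delta^M$, so

$$\|u-\Theta(\delta,0)\|\le C\delta^{M-m}. \tag{26}$$

The tube is therefore bounded. All guesses close to the smooth feasible pair with control $\Theta(\delta_0/2,0)$ start in it. If they are close enough, their defects are so small that $\|\nabla J_\tau-\nabla J\|\le S/2$ throughout the tube. Then $V'\le-S^2/2$ and $\|u'\|\le2S$.

On the boundary $V=2\delta^{2M}$, inequality (25) gives $S\ge c\delta^{m+M}$. For small $\delta_0$ it follows that

$$(V-2\delta^{2M})'\le-\tfrac12S^2+C\delta^{2M-1}S<0.$$

Also $\delta$ cannot vanish in finite time, since $2\delta^{2M}\ge\eta e^{-\gamma\tau}$. So the solution stays in the tube forever.

If $V$ had a positive limit, then $\delta$, and by (25) also $S$, would be bounded below. This is impossible, so $\delta\to0$. Now (26) gives precompactness and the tracking property, since the defects change $y(1)$ by $O(e^{-\gamma\tau})$. Every limit point has $J=0$ and $r=1-t$. ■

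Bournez and Pouly [17] proved that there is one polynomial vector field with the following property. For every continuous real function and every positive continuous tolerance on $\mathbb R$, the first component of some globally defined solution approximates that function within that tolerance. We take $d$ copies of this field as $P$.

**Corollary 1**: For each $d$, the polynomials $L,\varphi$ in Theorem 3 can be fixed so that the following holds. Every nonempty compact connected subset of $\mathbb R^d$ is the limit set of $y(1,\tau)$, for a suitable $x_0$, any gains, and a nonempty open set of guesses.

Proof: Such a set is the limit set of a bounded continuous curve, obtained by joining ever finer and denser chains of its points with segments. Approximate this curve with a tolerance tending to $0$, and apply Theorem 3. ■

By Lemma 1, no other limit sets can occur for precompact solutions.

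## IV. ILLUSTRATIVE EXAMPLES

First we show how Theorems 1 and 2 meet.

**Example 1**: Add $\frac\beta2Q_1$, with $\beta>0$, to the cost of Problem 2. The proof of Lemma 5 is unchanged, except that the damping of the mode $u_k$ becomes $a_k+\beta X_k$. So every solution is bounded in $H^{1/4}$. By (17), the coefficient of $u$ in $\ddot\Phi$ is $-(\varepsilon^4+\beta)$, and Assumption 1 holds with $q=1$ at every extremal.

By Theorem 1, the EPDE converges from *every* guess for each $\beta>0$, although $\mathcal O$ is still a circle of minimizers. For $\beta=0$ the coefficient vanishes on $\mathcal O$, and by Theorem 2 the EPDE converges only from a nowhere dense set of guesses.

Next we return to the oscillator named in Ref. [2].

**Example 2**: In Theorem 3 take $N=d=2$, $P=(\xi_2,\ (1-\xi_1^2)\xi_2-\xi_1)$ and $\Xi(0)\ne0$. This gives a polynomial OCP with five integrators. For an open set of guesses, feasible and infeasible, two components of the terminal state wind forever, and their limit set is exactly the Van der Pol limit cycle. The motion is not periodic. It slows down as the cost decreases, and each point of the cycle corresponds to an optimal control.

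## V. CONCLUSION

For analytic OCPs with fixed terminal time, the existence of a limit for the modified EPDE is tied to the Legendre–Clebsch conditions. With one input, a nonvanishing generalized coefficient of intrinsic order at one limit point forces a solution with bounded state and Sobolev-bounded control to converge. Without that condition, a polynomial problem can fail to converge from an open dense set of guesses. With several inputs, a degeneracy at the terminal instant already allows every compact connected limit set.

In the counterexamples the defects and the gradient still tend to zero, and what fails is the convergence of the variables. These problems are specially constructed, and no claim is made that such problems are common. Theorem 1 assumes the Sobolev bound rather than deriving it. Its extension to several non-commuting inputs and to a free terminal time is not treated here.
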